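\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\Dimfs}{\mathrm{Dim}_{\mathrm{FS}}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\freq}{\mathrm{freq}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pat}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Divergence Formulas for Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
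Lutz's divergence formula evaluates the effective $\beta$-dimensions of an $\alpha$-random or $\alpha$-normal sequence when $\alpha$ and $\beta$ are positive product measures. This paper removes independence from both measures. Let $\alpha$ be any stationary ergodic measure of positive entropy, and let $\beta$ be any computable stationary measure of full support. We prove that every $\alpha$-random sequence $R$ has
\[
\dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D^+(\alpha\|\beta)},\qquad
\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D^-(\alpha\|\beta)},
\]
where $\D^+$ and $\D^-$ are the almost sure upper and lower divergence rates. The Kullback-Leibler rate cannot in general replace these two rates, even when it exists. We also determine which ergodic $\alpha$ of positive entropy satisfy the original finite-state formula for all $\alpha$-normal sequences and all stationary hidden Markov $\beta$ of full support. They are exactly the measures that lift uniquely to every strongly connected finite automaton, and they include all totally ergodic measures of finite energy. The proof uses optimal bounds on the finite-state $\beta$-dimensions of $\alpha$-normal sequences, which we obtain for all stationary $\beta$ of full support satisfying $\beta(uv)\le C\beta(u)\beta(v)$.
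\end{abstract}

\section{Introduction}\label{se:1}

Effective fractal dimensions measure how unfair the odds can be made before an algorithm loses the ability to win by betting on a sequence $S$. Lower semicomputable strategies give the dimension $\dim(S)$ and the strong dimension $\Dim(S)$ \cite{Lutz03,AHLM}, and finite automata give $\dimfs(S)$ and $\Dimfs(S)$ \cite{DLLM,AHLM}. If the odds are set by a probability measure $\beta$, one obtains the effective Billingsley dimensions $\dim^\beta(S)$, $\Dim^\beta(S)$, $\dimfs^\beta(S)$, and $\Dimfs^\beta(S)$ \cite{LM,Lutz11}.

Lutz \cite{Lutz11} asked what happens when the odds come from $\beta$ and the sequence comes from another measure $\alpha$. For computable, positive product measures $\alpha$ and $\beta$, he showed that each $\alpha$-random $R$ obeys the \emph{divergence formula}
\begin{equation}\label{eq:lutz}
\dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)},
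\end{equation}
with $\CH$ the entropy and $\D$ the Kullback-Leibler divergence. For positive product measures, computable or not, he also showed that each $\alpha$-normal $R$ obeys
\begin{equation}\label{eq:lutzfs}
\dimfs^\beta(R)=\Dimfs^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\end{equation}

Both formulas make sense for stationary measures if $\CH$ and $\D$ are read as rates per symbol, and memory in $\alpha$ alone is well understood. By work of V'yugin \cite{Vyugin}, Hochman \cite{Hochman}, and Hoyrup \cite{Hoyrup}, the Birkhoff and Shannon-McMillan-Breiman theorems hold at every random point of a computable ergodic measure. This gives \eqref{eq:lutz} for such $\alpha$ and uniform $\beta$, and with no further effort for computable, positive Markov $\beta$. The block entropy characterizations of finite-state dimension \cite{BHV,KS} do the same for \eqref{eq:lutzfs}. In these cases the self-information $\I_\beta(w)=\log(1/\beta(w))$ is a sum of local terms. When $\beta$ has unbounded memory this is no longer so, and the rate $\D(\alpha\|\beta)$ may not even exist \cite{Kieffer,Shields}. We treat such $\beta$ here. Throughout this introduction, $\alpha$ is stationary and ergodic with $\CH(\alpha)>0$, and $\beta$ is stationary and positive, i.e., $\beta(w)>0$ for all strings $w$.

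Our first main theorem (Theorem \ref{th:random}) covers every computable $\beta$ of this kind. Let $\D^+(\alpha\|\beta)$ and $\D^-(\alpha\|\beta)$ be the upper and lower limits of $\frac1{|w|}\log\frac{\alpha(w)}{\beta(w)}$ along the prefixes $w$ of $\alpha$-almost every sequence. Then \emph{every} $\alpha$-random $R$ satisfies
\begin{equation}\label{eq:new}
\dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D^+(\alpha\|\beta)},\qquad
\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D^-(\alpha\|\beta)}.
\end{equation}
No mixing, continuity, or convergence assumption is placed on $\beta$. Two rates are needed: we give an example with $\alpha$ uniform in which the right-hand side of \eqref{eq:lutz} exists and equals $1/2$, while $\Dim^\beta(R)\ge 3/5$.

Normality is a much weaker hypothesis than randomness, since it survives any change on a set of positions of density zero. Our second main theorem (Theorem \ref{th:range}) says how much is lost. It applies to \emph{decoupled} $\beta$, those with $\beta(uv)\le C\beta(u)\beta(v)$ for a constant $C$. Every $\alpha$-normal $R$ then satisfies
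\begin{equation}\label{eq:range}
\frac{\CH(\alpha)}{c^*_\beta(\alpha)}\le\dimfs^\beta(R)\le\Dimfs^\beta(R)\le\frac{\CH(\alpha)}{c_\beta(\alpha)},
\end{equation}
where $c_\beta(\alpha)=\CH(\alpha)+\D(\alpha\|\beta)$ and $c_\beta^*$ is the upper semicontinuous envelope of $c_\beta$. Both bounds are attained, and they can differ even when $\alpha$ is uniform.

Our third main theorem (Theorem \ref{th:hmm}) concerns hidden Markov measures, the ones generated by probabilistic finite automata. It says that \eqref{eq:lutzfs} holds for all positive hidden Markov $\beta$ and all $\alpha$-normal $R$ \emph{if and only if} each strongly connected deterministic automaton has exactly one stationary way of running on input $\alpha$. We verify this condition for all totally ergodic measures of finite energy. These include the positive product measures of \cite{Lutz11}, positive Markov chains, and all totally ergodic sources observed through positive memoryless noise. The matrices defining $\beta$ may have any pattern of zeros consistent with $\beta$ being positive.

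The third theorem requires the exact growth rate of a product of nonnegative matrices along each normal sequence. The closest results that we know are the following. Fan and Wu \cite{FW} prove that such a rate exists when some product along a string of positive probability has all its entries positive. Bienvenu, Cifuentes, and Gimbert \cite{BCG} allow zeros. They prove, for uniform $\alpha$ and matrices satisfying a supermartingale condition, that the norm of the product converges exponentially fast to a finite limit. Our argument shares with theirs the use of an automaton that tracks supports, and of special strings that erase the past.

Section \ref{se:2} fixes definitions. Sections \ref{se:3}, \ref{se:4}, and \ref{se:5} prove the three main theorems in turn. Statements that are not proved where they appear are proved in the appendix.

\section{Preliminaries}\label{se:2}

\subsection{Strings and sequences}

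The alphabet $\Sigma$ has $k\ge2$ symbols, and logarithms have base $2$. We write $\lambda$ for the empty string, $S\res n$ for the $n$-symbol prefix of $S\in\Sigma^\infty$, and $[w]$ for the set of sequences beginning with $w$. The shift $T$ deletes the first symbol of a sequence. For nonempty $v$ and $w$, $\freq(v,w)$ is the number of occurrences of $v$ in $w$, overlaps allowed, divided by $|w|$. We put $x/\infty=0$ for finite $x$, and $0\cdot\infty=0$.

\subsection{Stationary measures and information rates}

For a probability measure $\alpha$ on $\Sigma^\infty$, let $\alpha(w)=\alpha([w])$ and $\I_\alpha(w)=\log(1/\alpha(w))$. The measure is \emph{positive} if $\alpha(w)>0$ for all $w$, and \emph{stationary} if it is $T$-invariant. The word \emph{ergodic} always includes stationarity. Convergence $\gamma\to\alpha$ of measures means that $\gamma(w)\to\alpha(w)$ for each $w$. The uniform measure is $\mu$. If $\beta$ is stationary, then
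\begin{equation}\label{eq:mono}
\I_\beta(uvw)\ge \I_\beta(v)\quad\text{for all }u,v,w\in\Sigma^*.
\end{equation}

For stationary $\alpha$ and $\beta$, the \emph{entropy rate} and the \emph{Kullback-Leibler rate} are
\[
\CH(\alpha)=\lim_{n}\frac1n\sum_{|w|=n}\alpha(w)\I_\alpha(w),\qquad
\D(\alpha\|\beta)=\lim_n\frac1n\sum_{|w|=n}\alpha(w)\log\frac{\alpha(w)}{\beta(w)},
\]
the latter when the limit exists. For $S\in\Sigma^\infty$, let
\[
\I^+_\beta(S)=\limsup_n\frac{\I_\beta(S\res n)}n,\qquad
\I^-_\beta(S)=\liminf_n\frac{\I_\beta(S\res n)}n .
\]
By \eqref{eq:mono}, $\I^\pm_\beta(S)\ge\I^\pm_\beta(TS)$. A measurable function $F$ with $F\ge F\circ T$ is almost surely invariant under a stationary measure, because $F$ and $F\circ T$ have the same distribution. So for ergodic $\alpha$ there are constants $\D^\pm(\alpha\|\beta)$ such that
\[
\I^\pm_\beta(S)=\CH(\alpha)+\D^\pm(\alpha\|\beta)\quad\text{for $\alpha$-almost every }S.
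\]
The Shannon-McMillan-Breiman theorem says that $\I_\alpha(S\res n)/n\to\CH(\alpha)$ almost surely, so these are the rates described in section \ref{se:1}.

\subsection{Gales and effective dimensions}

We use the definitions of \cite{LM,Lutz11}, applied to an arbitrary positive measure $\beta$ on $\Sigma^\infty$. For $s\ge0$, an \emph{$s$-$\beta$-gale} is a function $d:\Sigma^*\to[0,\infty)$ with
\[
d(w)\beta(w)^s=\sum_{a\in\Sigma}d(wa)\beta(wa)^s .
\]
It \emph{succeeds} on $S$ if $\limsup_n d(S\res n)=\infty$, and \emph{succeeds strongly} if $d(S\res n)\to\infty$.

An \emph{automaton} is a finite nonempty set $Q$ with a map $\delta:Q\times\Sigma\to Q$, extended to strings as usual. A \emph{finite-state gambler} $G$ is an automaton with a start state $q_0$ and a rational probability vector $B(q)$ on $\Sigma$ for each $q\in Q$. Put $P_q(\lambda)=1$, $P_q(wa)=P_q(w)B(\delta(q,w))(a)$, and $P_G=P_{q_0}$. The $s$-$\beta$-gale of $G$ is $P_G(w)/\beta(w)^s$.

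\begin{definition}
$\dim^\beta(S)$ is the infimum of those $s$ for which a lower semicomputable $s$-$\beta$-gale succeeds on $S$, and $\dimfs^\beta(S)$ is the infimum of those $s$ for which the $s$-$\beta$-gale of a finite-state gambler does so. Requiring strong success gives $\Dim^\beta(S)$ and $\Dimfs^\beta(S)$.
\end{definition}

\subsection{Randomness and normality}

A sequence is \emph{$\alpha$-random} if it is Martin-L\"of random for $\alpha$ relative to some oracle that computes $\alpha$. That is, it avoids $\bigcap_mU_m$ whenever the sets $U_m$ are uniformly effectively open in that oracle and $\alpha(U_m)\le2^{-m}$. For computable $\alpha$ this is ordinary Martin-L\"of randomness. Dimensions are never relativized.

Let $\gamma$ be stationary. For strings $w_j$, write $w_j\to\gamma$ if $|w_j|\to\infty$ and $\freq(v,w_j)\to\gamma(v)$ for all nonempty $v$. A sequence $R$ is \emph{$\gamma$-normal} if $R\res n\to\gamma$. If $\gamma$ is ergodic, almost every sequence is $\gamma$-normal, by Birkhoff's theorem. The definition in \cite{Lutz11} counts aligned blocks of each length $L$. It implies ours, since occurrences of $v$ that cross a block boundary have frequency at most $|v|/L$. For $\mu$ the two definitions are classically equivalent.

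We use normality through the following standard averaging argument.

\begin{lemma}[block lemma]\label{lm:block}
Let $W$ be a set of nonempty strings over a finite alphabet that is closed under nonempty substrings. Let $\kappa\ge0$, and let $f:W\to(-\infty,\infty]$ satisfy $f(uv)\ge f(u)+f(v)-\kappa$ whenever $u,v,uv\in W$. If $w_j\in W$ and $w_j\to\gamma$, then for each $L\ge1$,
\[
\liminf_j\frac{f(w_j)}{|w_j|}\ge\frac1L\Big(\sum_{v\in W,\,|v|=L}\gamma(v)f(v)-\kappa\Big).
\]
\end{lemma}

\section{Divergence formula for randomness and stationary measures}\label{se:3}

Our task is to show that $\I^\pm_\beta$ take their almost sure values at every random sequence, although $\I_\beta(S\res n)/n$ need not converge. The only structure available is \eqref{eq:mono}. It transfers lower bounds from a tail of $R$ to $R$, and upper bounds from an extension $wR$ to $R$. We therefore need recurrence in both directions.

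The next lemma is essentially due to Bienvenu, Day, Hoyrup, Mezhirov, and Shen \cite{BDHMS}, who extended a theorem of Ku\v cera. They state its first half for computable ergodic measures and its second half for $\mu$. The appendix proves both halves by their method.

\begin{lemma}\label{lm:rec}
Let $\alpha$ be computable and ergodic, let $R$ be $\alpha$-random, and let $U$ be effectively open with $\alpha(U)<1$. Then $T^iR\notin U$ for some $i\ge 0$, and $wR\notin U$ for some $w\in\Sigma^*$. The same holds relative to any oracle.
\end{lemma}

\begin{lemma}[information rate lemma]\label{lm:rate}
Let $\alpha$ be ergodic, let $\beta$ be computable and stationary, and let $R$ be $\alpha$-random. Then
\[
\I^\pm_\beta(R)=\CH(\alpha)+\D^\pm(\alpha\|\beta).
\]
Moreover, as in \cite{Vyugin,Hochman,Hoyrup}, $R$ is $\alpha$-normal and $\I_\alpha^\pm(R)=\CH(\alpha)$.
\end{lemma}

\begin{proof}
Work relative to an oracle witnessing the randomness of $R$. Let $f(w)$ be any one of $\I_\beta(w)/|w|$, $\I_\alpha(w)/|w|$, and $\freq(v,w)$ with $v$ fixed. For rational $q$, the conditions $f(w)<q$ and $f(w)>q$ are computably enumerable. Let $F^+(S)$ and $F^-(S)$ be the upper and lower limits of $f(S\res n)$. Then $F^\pm\ge F^\pm\circ T$, so $F^\pm$ almost surely equal constants $c^\pm$. It suffices to prove $F^\pm(R)=c^\pm$. Consider the effectively open sets
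\[
U^>_{q,N}=\{S:(\exists n\ge N)\,f(S\res n)>q\},\quad
U^<_{q,N}=\{S:(\exists n\ge N)\,f(S\res n)<q\}.
\]

An effectively open set of measure $1$ contains every random sequence. If $q<c^+$, then each $U^>_{q,N}$ has measure $1$, so $F^+(R)\ge q$. Likewise $F^-(R)\le q$ if $q>c^-$.

If $q<c^-$, then $\alpha(U^<_{q,N})<1$ for some $N$. By Lemma \ref{lm:rec}, some $T^iR$ is outside this set, so $F^-(R)\ge F^-(T^iR)\ge q$. If $q>c^+$, then $\alpha(U^>_{q,N})<1$ for some $N$. Some $wR$ is outside this set, so $F^+(R)\le F^+(wR)\le q$.
\end{proof}

The next lemma converts information rates into dimensions and is used for all three main theorems. It rests on the known fact that $\CH(\alpha)$ is the optimal finite-state loss rate on an $\alpha$-normal sequence \cite{BHV,KS}.

\begin{lemma}\label{lm:fs}
Let $\alpha$ and $\beta$ be stationary with $\beta$ positive. If $R$ is $\alpha$-normal and $\I^-_\beta(R)>0$, then
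\[
\dimfs^\beta(R)=\frac{\CH(\alpha)}{\I^+_\beta(R)},\qquad
\Dimfs^\beta(R)=\frac{\CH(\alpha)}{\I^-_\beta(R)}.
\]
\end{lemma}

The hypothesis $\CH(\alpha)+\D^-(\alpha\|\beta)>0$ below is automatic when $\CH(\alpha)>0$. Indeed, $\beta(S\res n)/\alpha(S\res n)$ is a nonnegative supermartingale under $\alpha$, so it is almost surely bounded and $\D^-(\alpha\|\beta)\ge0$.

\begin{theorem}[divergence formula for stationary measures]\label{th:random}
Let $\alpha$ be ergodic, let $\beta$ be computable, positive, and stationary, and assume that $\CH(\alpha)+\D^-(\alpha\|\beta)>0$. Then every $\alpha$-random $R$ satisfies
\begin{align*}
\dim^\beta(R)=\dimfs^\beta(R)&=\frac{\CH(\alpha)}{\CH(\alpha)+\D^+(\alpha\|\beta)},\\
\Dim^\beta(R)=\Dimfs^\beta(R)&=\frac{\CH(\alpha)}{\CH(\alpha)+\D^-(\alpha\|\beta)}.
\end{align*}
\end{theorem}

\begin{proof}
Lemmas \ref{lm:rate} and \ref{lm:fs} give the finite-state identities. The $s$-$\beta$-gale of a gambler is nondecreasing in $s$ and computable for rational $s$, so the constructive dimensions are at most the finite-state ones.

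For the reverse inequalities, let $d$ be a lower semicomputable $s$-$\beta$-gale and let $t>s$ be rational. The function $\rho(w)=d(w)\beta(w)^t$ is lower semicomputable, and $\sum_{|w|=n}\rho(w)\le d(\lambda)$ for all $n$. Hence the sets
\[
U_m=\{S:(\exists n\ge1)\ \rho(S\res n)>2^mn^2\alpha(S\res n)\}
\]
are uniformly effectively open in any oracle computing $\alpha$, and $\alpha(U_m)\le2^{1-m}d(\lambda)$. So $R$ avoids some $U_m$, and Lemma \ref{lm:rate} gives
\[
\log d(R\res n)\le t\,\I_\beta(R\res n)-\CH(\alpha)n+o(n).
\]
If $s<\CH(\alpha)/\I^+_\beta(R)$, choose $t$ below the same bound. Then $d(R\res n)\to0$, so $d$ does not succeed on $R$. If $s<\CH(\alpha)/\I^-_\beta(R)$, then in the same way $d(R\res n)\to0$ along a subsequence, so $d$ does not succeed strongly.
\end{proof}

Existence of the Kullback-Leibler rate is not enough to reduce \eqref{eq:new} to \eqref{eq:lutz}.

\begin{proposition}\label{pr:kl}
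There is a computable, positive, stationary $\beta$ on $\{0,1\}^\infty$ such that $\D(\mu\|\beta)=1$, while every $\mu$-random $R$ has $\dim^\beta(R)=1/2$ and $\Dim^\beta(R)\ge3/5$.
\end{proposition}

\section{Finite-state dimensions and cross entropy}\label{se:4}

We now assume only that $R$ is normal. Call $\beta$ \emph{decoupled} if it is stationary and there is a $\kappa\ge0$ such that
\begin{equation}\label{eq:dec}
\I_\beta(uv)\ge\I_\beta(u)+\I_\beta(v)-\kappa\quad\text{for all }u,v\in\Sigma^*.
\end{equation}
This is the simplest of the upper decoupling conditions used in the study of cross entropy; see \cite{CDJR}. We recall its usual consequences. Let $\beta$ be positive and decoupled, let $\gamma$ be stationary, and put $E_L(\gamma)=\sum_{|v|=L}\gamma(v)\I_\beta(v)$. The numbers $E_L(\gamma)-\kappa$ are superadditive in $L$, so the \emph{cross entropy}
\begin{equation}\label{eq:cross}
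c_\beta(\gamma)=\lim_L\frac{E_L(\gamma)}L=\sup_L\frac{E_L(\gamma)-\kappa}L=\CH(\gamma)+\D(\gamma\|\beta)
\end{equation}
exists in $[\CH(\gamma),\infty]$. For ergodic $\alpha$, Kingman's subadditive ergodic theorem \cite{Kingman} gives
\begin{equation}\label{eq:king}
\I_\beta(S\res n)/n\to c_\beta(\alpha)\quad\text{for $\alpha$-almost every }S.
\end{equation}
Thus $\D^+=\D^-=\D$, and Theorem \ref{th:random} takes the form \eqref{eq:lutz} for decoupled $\beta$.

By \eqref{eq:cross}, $c_\beta$ is a supremum of continuous functions, so it is lower semicontinuous. Define
\[
c^*_\beta(\alpha)=\limsup_{\gamma\to\alpha}c_\beta(\gamma),
\]
where $\gamma$ ranges over all stationary measures, including $\alpha$. Then $c_\beta$ is continuous at $\alpha$ exactly when $c^*_\beta(\alpha)=c_\beta(\alpha)$.

\begin{lemma}\label{lm:bounds}
Let $\alpha$ be stationary, and let $\beta$ be positive and decoupled. If $w_j\to\alpha$, then every limit point of $\I_\beta(w_j)/|w_j|$ lies in $[c_\beta(\alpha),c^*_\beta(\alpha)]$.
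\end{lemma}

\begin{proof}
The block lemma and \eqref{eq:cross} give the lower bound. Let $\gamma_j$ be the stationary measure carried by the shifts of $w_jw_jw_j\cdots$. Then $\gamma_j\to\alpha$. A string of length $(m+1)|w_j|$ with positive $\gamma_j$-measure contains $w_j^m$, so by \eqref{eq:mono} and \eqref{eq:dec} its self-information under $\beta$ is at least $m(\I_\beta(w_j)-\kappa)$. Letting $m\to\infty$ gives $c_\beta(\gamma_j)\ge(\I_\beta(w_j)-\kappa)/|w_j|$, and the upper bound follows.
\end{proof}

\begin{lemma}\label{lm:attain}
If $\alpha$ is stationary and $\beta$ is positive and decoupled, then there is an $\alpha$-normal $R$ with $\I_\beta(R\res n)/n\to c^*_\beta(\alpha)$.
\end{lemma}

\begin{theorem}[optimal bounds for normal sequences]\label{th:range}
Let $\alpha$ be ergodic with $\CH(\alpha)>0$, and let $\beta$ be positive and decoupled. Then every $\alpha$-normal $R$ satisfies
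\[
\frac{\CH(\alpha)}{c^*_\beta(\alpha)}\le\dimfs^\beta(R)\le\Dimfs^\beta(R)\le\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
Each of the two bounds is the common value of $\dimfs^\beta(R)$ and $\Dimfs^\beta(R)$ for some $\alpha$-normal $R$. In particular, \eqref{eq:lutzfs} holds for all $\alpha$-normal $R$ if and only if $c_\beta$ is continuous at $\alpha$.
\end{theorem}

\begin{proof}
By Lemma \ref{lm:bounds}, $0<c_\beta(\alpha)\le\I^-_\beta(R)\le\I^+_\beta(R)\le c^*_\beta(\alpha)$, so Lemma \ref{lm:fs} gives the inequalities. Lemma \ref{lm:attain} provides a sequence attaining the lower bound. By \eqref{eq:king}, almost every sequence attains the upper bound.
\end{proof}

The bounds can differ for sequences that are normal in Borel's original sense.

\begin{proposition}\label{pr:free}
On a four-letter alphabet there are a computable, positive, decoupled $\beta$ and a $\mu$-normal $R$ for which \eqref{eq:lutzfs} fails with $\alpha=\mu$.
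\end{proposition}

\section{Divergence formula for normality and hidden Markov measures}\label{se:5}

The measure in Proposition \ref{pr:free} is built from matrices with entries of both signs. This section shows that nonnegative matrices behave differently.

For matrices $M_a$, $a\in\Sigma$, write $M_{a_1\cdots a_n}=M_{a_1}\cdots M_{a_n}$. For a nonnegative matrix or row vector, $\|\cdot\|$ is the sum of the entries. A \emph{hidden Markov measure} is one of the form
\[
\beta(w)=\|\pi M_w\|,
\]
where the $M_a$ are nonnegative $m\times m$ matrices, $M=\sum_aM_a$ is stochastic, and $\pi$ is a probability vector with $\pi M=\pi$. Such a measure is stationary. We may delete the states $i$ with $\pi(i)=0$. The matrix $M$ is then block diagonal with irreducible blocks. Also $\pi M_u\le(\beta(u)/\min_i\pi(i))\,\pi$ entrywise, so $\beta$ is decoupled.

A \emph{run} of an automaton $(Q,\delta)$ is a finite or infinite list of pairs $(q_n,a_n)$ with $q_{n+1}=\delta(q_n,a_n)$. Its \emph{input} is the list of the $a_n$. The automaton is \emph{strongly connected} if each state can be reached from each other state.

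\begin{definition}
A \emph{lift} of a stationary measure $\alpha$ to $(Q,\delta)$ is a stationary probability measure on $(Q\times\Sigma)^\infty$ that is carried by runs and gives the input the distribution $\alpha$. We say that $\alpha$ \emph{has unique lifts} if it has exactly one lift to each strongly connected automaton.
\end{definition}

A lift always exists, by averaging over shifts and compactness. Suppose that $\gamma$ is the only lift of $\alpha$ to $(Q,\delta)$. Then every run with $\alpha$-normal input is $\gamma$-normal, because every subsequential limit of its block frequencies is a lift. Statements of this kind for product and Markov measures go back to Schnorr and Stimm \cite{SS}; see also \cite{Carton}.

\begin{lemma}\label{lm:pos}
A stationary measure with unique lifts is positive.
\end{lemma}

We next describe the zero patterns of the products $M_w$. Let $\pat w$ be the relation $\{(i,j):M_w(i,j)>0\}$ on $\{1,\dots,m\}$. We compose relations from left to right, so $\pat{vw}=\pat v\pat w$, and we write $Xg$ for the image of a set $X$ under a relation $g$. Part (2) of the next lemma is a local form of Kaijser's subrectangularity condition \cite{Kaijser}, and $u$ plays the role of the pseudo-mixing words of \cite{BCG}.

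\begin{lemma}\label{lm:struct}
Suppose that the $M_a$ are nonnegative, $\sum_aM_a$ is irreducible, and no $M_w$ is zero. Then there are a nonempty string $u$ and a nonempty family of nonempty subsets of $\{1,\dots,m\}$, called \emph{basic sets}, such that $e=\pat u$ has the following properties.
\begin{enumerate}
\item[(1)] For every set $X$, the set $Xe$ is a possibly empty union of basic sets.
\item[(2)] If $A$ is basic, then $Ae=A$, and $\{p\}e\in\{\emptyset,A\}$ for each $p\in A$.
\item[(3)] If $A$ is basic and $w\in\Sigma^*$, then $A\pat we$ is basic.
\item[(4)] If $A$ and $A'$ are basic, then $A\pat we=A'$ for some $w$.
\end{enumerate}
\end{lemma}

The following lemma is the main step.

\begin{lemma}[growth lemma]\label{lm:growth}
Let $\alpha$ be ergodic with unique lifts, and let the $M_a$ be nonnegative matrices whose sum is irreducible and stochastic. Then there is a $\chi\in[-\infty,0]$ such that $\frac1n\log\|M_{R\res n}\|\to\chi$ for every $\alpha$-normal $R$.
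\end{lemma}

\begin{proof}
By Lemma \ref{lm:pos}, every string occurs in every $\alpha$-normal sequence. If some $M_w$ is zero, we may therefore take $\chi=-\infty$. Otherwise apply Lemma \ref{lm:struct} and define an automaton by
\[
Q=\{A\pat w: A\text{ basic},\ w\in\Sigma^*\},\qquad\delta(X,a)=X\pat a .
\]
By (3), reading $u$ takes every state to a basic set, so every state is nonempty. By (4), the automaton is strongly connected. Let $\gamma$ be the lift of $\alpha$ to it.

Identify a finite run with the pair $(X,w)$ of its first state and its input. Let $\one_X$ be the indicator row vector of $X$. The vector $\one_XM_w$ has support $\delta(X,w)$. Let $\Phi(X,w)$ be the logarithm of its norm, and let $\Psi(X,w)$ be the logarithm of its least positive entry. Then
\[
2^{\Psi(X,w)}\one_{\delta(X,w)}\le\one_XM_w\le2^{\Phi(X,w)}\one_{\delta(X,w)},
\]
so $\Psi$ and $-\Phi$ are superadditive under concatenation of runs. Let $\psi_L$ and $\phi_L$ be the $\gamma$-averages of $\Psi/L$ and $\Phi/L$ over runs of length $L$. Runs with $\alpha$-normal input are $\gamma$-normal, and $\Psi\le\Phi$. The block lemma therefore gives
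\begin{equation}\label{eq:squeeze}
\psi_L\le\liminf_n\frac{\Phi(X,R\res n)}n\le\limsup_n\frac{\Phi(X,R\res n)}n\le\phi_L
\end{equation}
for all $L$, all $X\in Q$, and all $\alpha$-normal $R$.

We claim that $\phi_L-\psi_L\to0$. Let $2^{-K}$ be the least positive entry of the matrices $M_a$. For a nonzero vector $\xi\ge0$, let $\sigma(\xi)$ be the logarithm of the ratio of $\|\xi\|$ to the least positive entry of $\xi$. Then $\sigma(\one_X)\le\log m$. Row sums of $M_a$ are at most $1$, so $\sigma(\xi M_a)\le\sigma(\xi)+K$ whenever $\xi M_a\ne0$.

Suppose that the support of $\xi$ is a basic set $A$. Let $\xi'$ be the restriction of $\xi$ to those $p$ with $\{p\}e=A$. By (2), $\xi'\neq0$ and $\xi M_u=\xi'M_u$. This vector has norm at most $\|\xi'\|$, and each entry on its support $A$ is at least $2^{-K|u|}\|\xi'\|$. Thus $\sigma(\xi M_u)\le K|u|$, however large $\sigma(\xi)$ was. In an occurrence of $uu$, the first $u$ makes the support basic and the second resets $\sigma$. Hence
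\[
\Phi(X,w)-\Psi(X,w)\le\log m+K|u|+K\tau(w),
\]
where $\tau(w)$ is the number of symbols after the last occurrence of $uu$ in $w$, or $|w|$ if there is none. For $t\le L$, the $\alpha$-average of $\tau$ on $\Sigma^L$ is at most $t+L\epsilon_t$, where $\epsilon_t$ is the probability that $S\res t$ does not contain $uu$. Since $\alpha$ is positive and ergodic, $\epsilon_t\to0$. The claim follows.

By \eqref{eq:squeeze}, $\Phi(X,R\res n)/n$ now has a limit $\chi=\lim_L\phi_L$ that depends on neither $X$ nor $R$. Since $\|M_w\|\ge2^{\Phi(X,w)}$, the lower growth rate of $\|M_{R\res n}\|$ is at least $\chi$. For the upper rate, write $R=xuR'$ and note that $R'$ is $\alpha$-normal. By (1), the sum of the rows of $M_{xu}$ is entrywise at most $m\sum_{A\text{ basic}}\one_A$. So
\[
\|M_{xu(R'\res n)}\|\le m\sum_{A\text{ basic}}2^{\Phi(A,R'\res n)}=2^{\chi n+o(n)}.\qedhere
\]
\end{proof}

In the other direction, two distinct lifts can be played against each other.

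\begin{lemma}\label{lm:converse}
If an ergodic measure $\alpha$ does not have unique lifts, then $c^*_\beta(\alpha)>c_\beta(\alpha)$ for some positive hidden Markov measure $\beta$ with rational parameters.
\end{lemma}

\begin{theorem}[divergence formula for hidden Markov measures]\label{th:hmm}
For an ergodic measure $\alpha$ with $\CH(\alpha)>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every positive hidden Markov measure $\beta$ and every $\alpha$-normal $R$,
\[
\dimfs^\beta(R)=\Dimfs^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
\item[(b)] $\alpha$ has unique lifts.
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) fails, then (a) fails by Lemma \ref{lm:converse} and Theorem \ref{th:range}. Assume (b). Up to constant factors, $\beta(w)$ is the largest of the norms of the diagonal blocks of $M_w$. Applying the growth lemma to each block shows that $\I_\beta(R\res n)/n$ has the same limit for all $\alpha$-normal $R$. Almost every sequence is $\alpha$-normal, so by \eqref{eq:king} this limit is $\CH(\alpha)+\D(\alpha\|\beta)$. Lemma \ref{lm:fs} now gives (a).
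\end{proof}

We finish with a criterion for (b) that does not mention automata. A stationary $\alpha$ is \emph{totally ergodic} if it is ergodic for every power $T^d$, $d\ge1$. Let $\hat\alpha$ be its stationary extension to two-sided sequences $y\in\Sigma^\Z$. Borrowing a term from percolation theory \cite{NS}, we say that $\alpha$ has \emph{finite energy} if
\[
\hat\alpha\big(y_0=a\mid (y_n)_{n\ne0}\big)>0\quad\text{almost surely, for each }a\in\Sigma.
\]
No uniform lower bound is required.

\begin{lemma}\label{lm:energy}
Every totally ergodic measure of finite energy has unique lifts.
\end{lemma}

\begin{corollary}\label{co:energy}
If $\alpha$ is totally ergodic and has finite energy, then \eqref{eq:lutzfs} holds for every positive hidden Markov measure $\beta$ and every $\alpha$-normal $R$.
\end{corollary}

\begin{proof}
The rate $\CH(\alpha)$ is at least the conditional entropy of $y_0$ given all other coordinates, which is positive. Apply Lemma \ref{lm:energy} and Theorem \ref{th:hmm}.
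\end{proof}

Positive product measures and positive Markov chains of finite order satisfy the hypothesis. So does the output of any totally ergodic source sent through a memoryless channel whose transition probabilities are all positive. That output is a factor of the product of the source with an independent, identically distributed process, and its conditional probabilities are at least the smallest transition probability. Lutz's formula \eqref{eq:lutzfs} is the case of Corollary \ref{co:energy} in which $\alpha$ is a product measure and $m=1$.

Positivity and mixing of $\alpha$ would not suffice. Let $x_0,x_1,\dots$ be independent bits, each equal to $1$ with probability $1/3$, and let $\alpha$ be the law of $(x_n\oplus x_{n+1})_n$. This measure is positive and mixing, with positive entropy. It has two lifts to the automaton $\delta(q,a)=q\oplus a$, given by $q_n=x_n$ and $q_n=1-x_n$, so it fails (a).

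\begin{thebibliography}{99}\small

\bibitem{AHLM} K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.}, 37, 2007.

\bibitem{BCG} L. Bienvenu, S. Cifuentes, and H. Gimbert. Characterizing normality via automata and random matrix products. arXiv:2604.12457, 2026.

\bibitem{BDHMS} L. Bienvenu, A. Day, M. Hoyrup, I. Mezhirov, and A. Shen. A constructive version of Birkhoff's ergodic theorem for Martin-L\"of random points. \emph{Inform. and Comput.}, 210, 2012.

\bibitem{BHV} C. Bourke, J. M. Hitchcock, and N. V. Vinodchandran. Entropy rates and finite-state dimension. \emph{Theoret. Comput. Sci.}, 349, 2005.

\bibitem{Carton} O. Carton. A direct proof of Agafonov's theorem and an extension to shift of finite type. arXiv:2005.00255, 2020.

\bibitem{CP} A. H. Clifford and G. B. Preston. \emph{The Algebraic Theory of Semigroups}, vol. I. Amer. Math. Soc., 1961.

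\bibitem{CDJR} G. Cristadoro, M. Degli Esposti, V. Jak\v si\'c, and R. Raqu\'epas. On a waiting-time result of Kontoyiannis: mixing or decoupling? arXiv:2209.09717, 2022.

\bibitem{DLLM} J. J. Dai, J. I. Lathrop, J. H. Lutz, and E. Mayordomo. Finite-state dimension. \emph{Theoret. Comput. Sci.}, 310, 2004.

\bibitem{FW} A. Fan and M. Wu. A topological version of Furstenberg-Kesten theorem. Preprint, 2022.

\bibitem{Furst} H. Furstenberg. Noncommuting random products. \emph{Trans. Amer. Math. Soc.}, 108, 1963.

\bibitem{Hochman} M. Hochman. Upcrossing inequalities for stationary sequences and applications. \emph{Ann. Probab.}, 37, 2009.

\bibitem{Hoyrup} M. Hoyrup. The dimension of ergodic random sequences. In \emph{Proc. STACS}, 2012. arXiv:1107.1149.

\bibitem{Kaijser} T. Kaijser. A limit theorem for partially observed Markov chains. \emph{Ann. Probab.}, 3, 1975.

\bibitem{Kieffer} J. C. Kieffer. A counterexample to Perez's generalization of the Shannon-McMillan theorem. \emph{Ann. Probab.}, 1, 1973.

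\bibitem{Kingman} J. F. C. Kingman. Subadditive ergodic theory. \emph{Ann. Probab.}, 1, 1973.

\bibitem{KS} A. Kozachinskiy and A. Shen. Automatic Kolmogorov complexity, normality, and finite-state dimension revisited. \emph{J. Comput. System Sci.}, 118, 2021.

\bibitem{Lutz03} J. H. Lutz. The dimensions of individual strings and sequences. \emph{Inform. and Comput.}, 187, 2003.

\bibitem{Lutz11} J. H. Lutz. A divergence formula for randomness and dimension. \emph{Theoret. Comput. Sci.}, 412, 2011. arXiv:0811.1825.

\bibitem{LM} J. H. Lutz and E. Mayordomo. Dimensions of points in self-similar fractals. \emph{SIAM J. Comput.}, 38, 2008.

\bibitem{NS} C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. \emph{J. Statist. Phys.}, 26, 1981.

\bibitem{SS} C. P. Schnorr and H. Stimm. Endliche Automaten und Zufallsfolgen. \emph{Acta Inform.}, 1, 1972.

\bibitem{Shields} P. C. Shields. Two divergence-rate counterexamples. \emph{J. Theoret. Probab.}, 6, 1993.

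\bibitem{Vyugin} V. V. V'yugin. Ergodic theorems for individual random sequences. \emph{Theoret. Comput. Sci.}, 207, 1998.

\end{thebibliography}

\appendix
\section{Appendix -- Remaining Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lm:block}}]
For each $t\in\{0,\dots,L-1\}$, cut a long string $w\in W$ into a piece of length $t$, then blocks of length $L$, then a remainder shorter than $L$. There are finitely many possible end pieces, so $f$ is bounded below on them. Each substring occurrence of length $L$ is a block for exactly one $t$. Applying the hypothesis to each cutting and averaging over $t$ gives
\[
f(w)\ge\frac{|w|}L\Big(\sum_{v\in W,\,|v|=L}\freq(v,w)f(v)-\kappa\Big)-C_L,
\]
with $C_L$ independent of $w$. Put $w=w_j$, divide by $|w_j|$, and let $j\to\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:rec}}]
For $N\ge1$, the sets
\[
X_N=\bigcap_{i<N}T^{-i}U,\qquad Y_N=\{S: wS\in U\text{ whenever }|w|<N\}
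\]
are uniformly effectively open. We must show that $\bigcap_NX_N$ and $\bigcap_NY_N$ contain no random sequence. For $i<N$ we have $T^{-i}X_N\subseteq T^{-(N-1)}U$ and $T^{-i}Y_N\subseteq U$. So, with $Z_N$ denoting either family, there is a set $U_N$ of measure $\alpha(U)$ such that
\[
\alpha([v]\cap Z_N)=\alpha(T^{-i}[v]\cap T^{-i}Z_N)\le\alpha(T^{-i}[v]\cap U_N)
\]
for all $v$ and all $i<N$. Averaging over $i$ gives $\alpha([v]\cap Z_N)\le\alpha(U)\alpha(v)+\eta_N(v)$, where
\[
\eta_N(v)=\int\Big|\frac1N\sum_{i<N}1_{[v]}\circ T^i-\alpha(v)\Big|\,d\alpha .
\]
These numbers are uniformly computable, and $\eta_N(v)\to0$ by the ergodic theorem.

Fix rationals $\alpha(U)<r<r'<1$. We construct uniformly effectively open sets $V_m\supseteq\bigcap_NZ_N$ with $\alpha(V_m)\le(r')^m$, starting from $V_0=\Sigma^\infty$. Enumerate $V_m$ as a disjoint union of cylinders $[v_1],[v_2],\dots$. Search for $N_j$ with $\eta_{N_j}(v_j)<2^{-j}(r'-r)(r')^m$, and let $V_{m+1}=\bigcup_j([v_j]\cap Z_{N_j})$. Then $\alpha(V_{m+1})\le r\alpha(V_m)+(r'-r)(r')^m\le(r')^{m+1}$. A computable subsequence of the $V_m$ is a Martin-L\"of test. The argument relativizes.
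\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:fs}}]
The first step is the superadditivity argument of \cite{KS}. For a gambler $G$, let $f(w)=-\log\max_qP_q(w)$. Then $f(uv)\ge f(u)+f(v)$ and $\sum_{|v|=L}2^{-f(v)}\le|Q|$. By the log-sum inequality,
\[
\sum_{|v|=L}\alpha(v)f(v)\ge\sum_{|v|=L}\alpha(v)\I_\alpha(v)-\log|Q| .
\]
The block lemma, with $L\to\infty$, now gives $P_G(R\res n)\le2^{-\CH(\alpha)n+o(n)}$. So the $s$-$\beta$-gale of $G$ tends to $0$ on $R$ if $s<\CH(\alpha)/\I^+_\beta(R)$, and it does so along a subsequence if $s<\CH(\alpha)/\I^-_\beta(R)$.

Conversely, let $\epsilon>0$. The conditional entropy of a symbol given the preceding $l$ symbols tends to $\CH(\alpha)$ as $l\to\infty$. Hence there are an $l$ and positive rational probability vectors $B(v)$, $v\in\Sigma^l$, with
\[
\sum_{v,a}\alpha(va)\log\frac1{B(v)(a)}<\CH(\alpha)+\epsilon .
\]
Let $G$ store the last $l$ symbols $v$ and bet $B(v)$. By normality, $P_G(R\res n)\ge2^{-(\CH(\alpha)+\epsilon)n}$ for all large $n$. Its $s$-$\beta$-gale thus succeeds on $R$ if $s\,\I^+_\beta(R)>\CH(\alpha)+\epsilon$, and succeeds strongly if $s\,\I^-_\beta(R)>\CH(\alpha)+\epsilon$. Let $\epsilon\to0$.
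\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pr:kl}}]
Let $\nu$ be the product measure with symbol probabilities $(2\pm\sqrt3)/4$. Their product is $1/16$, so $\I_\nu(S\res n)/n\to2$ for $\mu$-almost every $S$. For $j\ge4$, let $n_j=2^j$ and $\ell_j=j+\lceil\log\log j\rceil$. Define a stationary measure $\beta_j$ as follows. Choose a phase $t\in\{0,\dots,n_j-1\}$ uniformly, force a $0$ at each position $i$ with $(i-t)\bmod n_j<\ell_j$, and toss fair coins elsewhere. Put
\[
\beta=b\,\nu+\sum_{j\ge4}2^{-n_j}\beta_j,\qquad b=1-\sum_{j\ge4}2^{-n_j}.
\]
This measure is computable, positive, and stationary. Below, $S$ has law $\mu$.

We first show that $\I_\beta(S\res n)/n\to2$ in probability. If $n<n_j+\ell_j$, then at most $2\ell_j$ of the first $n$ positions are forced, so $\beta_j(S\res n)\le2^{2\ell_j-n}$. The integers $n_j-2\ell_j$ increase strictly, and the least such $j$ is $O(\log n)$. These $j$ therefore contribute at most $2^{-2n+O(\log n)}$ to $\beta(S\res n)$.

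If $n\ge n_j+\ell_j$, then every phase forces at least $r_j=\lfloor(n-\ell_j)/n_j\rfloor\ge1$ complete blocks of zeros among the first $n$ positions. So $\beta_j(S\res n)>0$ has probability at most $n_j2^{-r_j\ell_j}$. When $r_j=1$ we have $n/3<n_j\le n$. There are at most two such $j$, and each bound is at most $1/\log j$, which tends to $0$ with $n$. When $r_j\ge2$, the bound is at most $2^{-j}$ and tends to $0$ for fixed $j$. By dominated convergence, with probability tending to $1$, no $j$ with $n\ge n_j+\ell_j$ contributes. This proves the convergence in probability.

Since $\I_\beta(w)\le\I_\nu(w)+O(1)=O(|w|)$, bounded convergence gives $\D(\mu\|\beta)=2-1=1$. The same inequality, together with almost sure convergence along a subsequence, gives $\I^+_\beta(S)=2$ almost surely.

Finally, the interval $[n_j/2,n_j)$ contains $\lfloor n_j/(2\ell_j)\rfloor$ disjoint windows of length $\ell_j$. The probability that $S$ is zero throughout one of them is of order $1/(j\log j)$. These events are independent, so almost surely infinitely many occur. When one occurs, let $t$ be the start of the window and let $w=S\res(3n_j/2)$. The phase $t$ forces no position of $w$ outside the window. Hence $\beta(w)\ge2^{-n_j}n_j^{-1}2^{-|w|}$, that is, $\I_\beta(w)\le\frac53|w|+j$. So $\I^-_\beta(S)\le5/3$ almost surely, and Theorem \ref{th:random} completes the proof.
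\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:attain}}]
Choose stationary $\gamma_j\to\alpha$ with $c_\beta(\gamma_j)\to c^*_\beta(\alpha)$, and let $b_j=\min\{c_\beta(\gamma_j),j\}-1/j$. Then $b_j\to c^*_\beta(\alpha)$. Choose $L_j\ge j$ with $E_{L_j}(\gamma_j)-\kappa>b_jL_j$. Approximate the distribution of $\gamma_j$ on $\Sigma^{L_j}$ by a rational probability vector, within total error $1/j$ and closely enough to preserve this inequality. Let $w_j$ be a concatenation of strings of length $L_j$ in these rational proportions. By \eqref{eq:dec},
\[
\I_\beta(w_j)-\kappa\ge b_j|w_j| .
\]
For $|v|\le L_j$ we have $|\freq(v,w_j)-\gamma_j(v)|\le|v|/L_j+1/j$, so $w_j\to\alpha$.

Let $R=w_1^{m_1}w_2^{m_2}\cdots$, where $m_j|w_j|\ge j|w_{j+1}|$. The prefix $R\res n$ consists of whole copies of the $w_j$ and a remainder of length $o(n)$. The copies with index below any fixed bound have bounded total length, and the number of all copies is $o(n)$. Hence $R$ is $\alpha$-normal. By \eqref{eq:mono} and \eqref{eq:dec}, $\I_\beta(R\res n)$ is at least the sum of $b_j|w_j|$ over the whole copies, so $\I^-_\beta(R)\ge c^*_\beta(\alpha)$. Lemma \ref{lm:bounds} gives $\I^+_\beta(R)\le c^*_\beta(\alpha)$.
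\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pr:free}}]
Index the four matrices
\[
\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix}
\]
as $N_a$, $a\in\Sigma$. Both $\sum_aN_aN_a^{\top}$ and $\sum_aN_a^{\top}N_a$ equal $12$ times the identity. So, with $\|\cdot\|_F$ the Frobenius norm,
\[
\beta(w)=\frac{\|N_w\|_F^2}{2\cdot12^{|w|}}
\]
is a computable stationary measure. It satisfies $\beta(uv)\le2\beta(u)\beta(v)$. Since $\det N_w=1$, we have $\|N_w\|_F^2\ge2$, so $\I_\beta(w)\le|w|\log12$.

Furstenberg's theorem \cite{Furst} says that a finitely supported random walk on $\mathrm{SL}_2(\mathbb R)$ has a positive exponential growth rate if its steps generate an unbounded group that preserves no nonempty finite set of lines. That is the case here: the only such set preserved by either shear consists of its axis, and the two axes differ. Hence $c_\beta(\mu)<\log12$.

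Let $S$ be $\mu$-normal, and let $w_n$ be $S\res n$ followed by its formal inverse. Reversing strings and permuting letters preserve uniform frequencies, so $w_n\to\mu$. The matrix $N_{w_n}$ is the identity, so $\I_\beta(w_n)=|w_n|\log12$. By Lemma \ref{lm:bounds}, $c^*_\beta(\mu)\ge\log12>c_\beta(\mu)$, and Theorem \ref{th:range} applies.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:pos}}]
Suppose that $\alpha(v)=0$. Consider the automaton that stores a window of the last $|v|$ symbols and one bit, and flips the bit whenever the updated window is $v$. Any window can be reached from any other, and a shortest nonempty path from the window $v$ to itself flips the bit exactly once. So the automaton is strongly connected. Under the two-sided extension of $\alpha$ the window is almost surely never $v$. Holding the bit at $0$ and holding it at $1$ therefore give two lifts.
\end{proof}

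\begin{proof}[{\bf Proof of Lemma \ref{lm:struct}}]
The relations $\pat w$ with $w\ne\lambda$ form a finite semigroup $\mathcal S$. We use the standard fact that the minimal ideal of a finite semigroup $\mathcal S$ contains an idempotent $e$, and that $e\mathcal Se$ is then a group with identity $e$ \cite{CP}. Choose $u\neq\lambda$ with $\pat u=e$. The relation $e$ is nonempty and transitive. Let $F=\{f:(f,f)\in e\}$, and call the sets $\{f\}e$ with $f\in F$ basic. Note that $f\in\{f\}e$, and that $Ae=A$ for basic $A$.

If $(i,j)\in e=e^{m+2}$, then an $e$-path of length $m+2$ from $i$ to $j$ repeats an interior vertex $f$. By transitivity, $f\in F$ and $j\in\{f\}e\subseteq\{i\}e$. This proves (1) and shows that $F\ne\emptyset$.

Next let $f,f'\in F$ with $(f,f')\in e$. By irreducibility, $(f',f)\in\pat v$ for some $v\ne\lambda$. The relation $g=e\pat ve$ contains both $(f',f)$ and $(f,f)$, so every positive power of $g$ contains $(f',f)$. Some such power is $e$. Thus $(f',f)\in e$ and $\{f\}e=\{f'\}e$. It follows that no basic set properly contains another. With (1), this shows that the basic sets are exactly the minimal nonempty members of
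\[
\mathcal L=\{Xe:X\subseteq\{1,\dots,m\}\}.
\]
If $A$ is basic and $p\in A$, then $\{p\}e\subseteq Ae=A$, and (2) follows by minimality.

The group $e\mathcal Se$ acts on $\mathcal L$ by inclusion-preserving maps, with $e$ acting as the identity. These maps are therefore order automorphisms, and they permute the basic sets. Since $A\pat we=A(e\pat we)$ for basic $A$, this proves (3). For (4), write $A=\{f\}e$ and $A'=\{f'\}e$ with $f,f'\in F$, and choose $w$ with $(f,f')\in\pat w$. The basic set $A\pat we$ contains $A'$, so it equals $A'$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:converse}}]
Let $\gamma_1\ne\gamma_2$ be lifts of $\alpha$ to a strongly connected automaton $(Q,\delta)$. For some $l\ge1$ they give different distributions to $(q_0,a_0\cdots a_l)$. Pass to the automaton on $Q\times\Sigma^l$ in which the symbol $b$ takes $(q,az)$ to $(\delta(q,a),zb)$, where $a\in\Sigma$. It is strongly connected. Regarding $(q_n,a_n\cdots a_{n+l-1})$ as the state and $a_{n+l}$ as the input at time $n$ turns $\gamma_1$ and $\gamma_2$ into lifts to it. So we may assume that $\gamma_1(q',a')\ne\gamma_2(q',a')$ for a single pair $(q',a')\in Q\times\Sigma$.

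Let $B(q)$ be uniform for $q\ne q'$. Let $B(q')$ give a rational probability $t\in(0,1/2)$ to $a'$ and divide the rest equally. Put
\[
c_i=\sum_{q,a}\gamma_i(q,a)\log\frac1{B(q)(a)}.
\]
As $t\to0$, we have $c_1-c_2=(\gamma_1(q',a')-\gamma_2(q',a'))\log(1/t)+O(1)$. Fix $t$ with $c_1\ne c_2$, and number the lifts so that $c_1<c_2$.

Let $M_a$ have the entry $B(q)(a)$ in position $(q,\delta(q,a))$ for each $q$, and zeros elsewhere. The sum of these matrices is irreducible and stochastic, so its stationary vector is positive and rational. Let $\beta$ be the resulting hidden Markov measure, which is positive. Put $F(q,w)=-\log P_q(w)$, with $P_q$ as in section \ref{se:2}. Then $F$ is nonnegative and additive along runs, and
\begin{equation}\label{eq:min}
\I_\beta(w)=\min_qF(q,w)+O(1).
\end{equation}
Write $c=c_\beta(\alpha)$. Averaging $\I_\beta(w)\le F(q,w)+O(1)$ under $\gamma_1$ gives $c\le c_1<c_2$.

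By Birkhoff's theorem, $F/n$ converges along $\gamma_2$-almost every run, and the limit has mean $c_2$. Together with \eqref{eq:king}, this yields a state $q^*$ and an $\alpha$-normal $S$ such that the strings $z=S\res n$ satisfy
\[
F(q^*,z)\ge c_2n-o(n),\qquad\min_qF(q,z)=cn+o(n).
\]
List the states as $p_1,\dots,p_m$ and form
\[
w_n=v_1z\,v_2z\cdots v_mz .
\]
Here $v_1,\dots,v_m$ are chosen in order, each of length at most $m$, so that the run starting from $p_i$ enters the $i$th copy of $z$ in state $q^*$. Every run on $w_n$ thus reads at least one copy of $z$ from $q^*$, and \eqref{eq:min} gives
\[
\I_\beta(w_n)\ge((m-1)c+c_2)n-o(n).
\]
Also $|w_n|=mn+O(1)$ and $w_n\to\alpha$. By Lemma \ref{lm:bounds}, $c^*_\beta(\alpha)\ge c+(c_2-c)/m>c$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:energy}}]
We compare past and future averages, in the manner of Hopf's ergodicity argument. Let $(Q,\delta)$ be strongly connected with period $d$ and cyclic classes $Q_j$, $j\in\Z/d\Z$. Thus transitions go from $Q_j$ to $Q_{j+1}$, and for all large $\ell$, each state of $Q_j$ can be taken to each state of $Q_{j+\ell}$ by a string of length $\ell$.

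For $y\in\Sigma^\Z$, let $\Omega(y)$ be the set of two-sided runs with input $y$. It is nonempty by compactness. Two such runs that agree at one time agree at all later times, so finitely many distinct runs are in pairwise distinct states at all sufficiently early times. Hence $|\Omega(y)|\le|Q|$.

Call a two-sided run \emph{balanced} if each finite block has a limiting frequency in the future and in the past, and the two are equal. Choose $y$ according to $\hat\alpha$ and then choose a member of $\Omega(y)$ uniformly. The resulting random run is stationary. By Birkhoff's theorem for the shift and its inverse, it is almost surely balanced. Each member of $\Omega(y)$ is chosen with probability at least $1/|Q|$, so there is an $\hat\alpha$-null set $\mathcal N$ such that \emph{all} runs in $\Omega(y)$ are balanced when $y\notin\mathcal N$.

Let $\theta_a$ overwrite coordinate $0$ with $a$. If $\mathcal E$ is a null set, then $\theta_a^{-1}\mathcal E$ depends only on the other coordinates, and
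\[
0=\hat\alpha(\mathcal E\cap\{y_0=a\})=\int_{\theta_a^{-1}\mathcal E}\hat\alpha\big(y_0=a\mid(y_n)_{n\ne0}\big)\,d\hat\alpha .
\]
By finite energy, $\theta_a^{-1}\mathcal E$ is null. Shifting and iterating, we find that for almost every $y$, no sequence differing from $y$ in finitely many places lies in $\mathcal N$.

Fix such a $y$, and let $\rho,\rho'\in\Omega(y)$ have their states at time $0$ in the same class $Q_j$. For large $\ell$, some string of length $\ell$ leads from the state of $\rho$ at time $0$ to the state of $\rho'$ at time $\ell$. This splices the past of $\rho$ to the future of $\rho'$. The input of the spliced run differs from $y$ in finitely many places, so that run is balanced. Since $\rho$ is balanced too, $\rho$ and $\rho'$ have the same future frequencies. The future frequency of a block $z$ is therefore a function $h_z(y,j)$ of $y$ and $j$ alone.

Now let $\gamma$ be any lift of $\alpha$, extended to two-sided runs. The event $q_0\in Q_j$ has probability $1/d$ and is invariant under $d$ shifts. The law of $y$ given this event is thus $T^d$-invariant and absolutely continuous with respect to $\hat\alpha$. Total ergodicity passes from $\alpha$ to $\hat\alpha$, so this law is $\hat\alpha$. The probability of a block is the expectation of its future frequency, whence
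\[
\gamma(z)=\frac1d\sum_j\int h_z(y,j)\,d\hat\alpha(y).
\]
The right-hand side does not depend on $\gamma$.
\end{proof}

\end{document}
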